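# Testability and Delay: When VC Dimension Stops Counting Mind Changes in the New Riddle of Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniel Steel showed that VC dimension counts mind changes in Goodman's riddle and in other *strongly VC ordered* problems about binary sequences. In such problems, every observation tests the current conjecture against a rival. I determine how much delay between tests this connection tolerates. I consider riddles with error-free binary data in which a conjecture held at time $t$ may wait up to $w(t)$ observations for its next test, and I measure a set of hypotheses by its least VC dimension under grue-like translations. For each $k\ge2$, the set of hypotheses that cost $k$ mind changes has dimension $k$ whenever
$$\limsup_{t\to\infty} w(t)/t^{1/k}<\big(k/(k-1)\big)^{1/k}.$$
An example shows that this can fail when the two sides are equal. More generally, if $w(t)=O(t^{1-\alpha})$ with $0<\alpha<1$, then the dimension is at least $\lceil\alpha k\rceil$. For each rational $\alpha$ in this range, a single riddle built from an error-correcting code attains the bound for all $k$ at once.

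## 1. Introduction

Goodman's (1954) new riddle of induction, as learning theorists formulate it, supplies a grue hypothesis for every future date. Each emerald is therefore a crucial experiment between "all are green" and some rival generalization. Inquiry is seldom so obliging. A theory may agree with its rivals through long stretches of observation, and the occasions on which they disagree may grow rarer as inquiry proceeds.

This matters for a proposed reconciliation of two accounts of Ockham's razor. Formal learning theory recommends simple hypotheses because conjecturing them first minimizes retractions, or mind changes (Schulte 1999; Kelly 2007). Statistical learning theory recommends sets of hypotheses with low Vapnik-Chervonenkis (VC) dimension because they carry better guarantees of predictive accuracy (see Sterkenburg 2026). Steel (2009) proved that VC dimension and mind changes march in step in what he calls strongly VC ordered problems. But strong VC order builds in a test at every observation, whereas the argument from mind changes needs only that a test arrive eventually. How far into the territory between these assumptions does the reconciliation extend?

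It cannot be expected to extend all the way, since Littlestone (1988) showed that VC dimension can fall arbitrarily far below the number of mistakes a predictor must risk. Martin, Sharma, and Stephan (2006) characterize mistake bounds by an ordinal VC dimension, but they assume that the possible data are closed under Boolean operations, which reports of single observations are not. Luo and Schulte (2006) characterize mind changes topologically, in a way that is insensitive to delay. Aberlé, Quinn, and Saday (2026) interpolate between VC dimension and Littlestone's bound by limiting how often an adversary may adapt. To my knowledge, no earlier result says what rate of testing suffices to keep VC dimension equal to the number of mind changes.

In this essay I find that rate, including its constant factor, for the family of riddles obtained by inserting delays into Steel's problems. I then find the lowest VC dimension compatible with each slower polynomial rate. The lower bounds come from the counting lemma of Sauer (1972) and Shelah (1972). Most of the work lies in the examples that match them, in which the dates of later surprises encode the dates of earlier ones. All proofs are in the appendix.

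## 2. Goodman's Riddle with Delayed Tests

Number the future observations $1,2,3,\dots$, and call these numbers *dates*. Let $\Gamma$ be the set of infinite sequences of 0s and 1s. A *prediction rule* $p$ assigns an expected next digit to each finite string. An *effect* in a sequence is a date at which the sequence departs from what $p$ expects, given the earlier digits. For each set $F$ of dates, exactly one sequence $h(F)$ has $F$ as its set of effects. I identify this sequence with the hypothesis that it will occur. If $p$ expects the last color to be repeated, then effects are color switches, as in Goodman's riddle. If $p$ always expects 0, then effects are occurrences of 1, as in the variant that Steel calls Scheffler's riddle.

Delay is introduced by restricting the dates at which hypotheses may place their effects. Put $\max\emptyset=0$.

> **Schedule:** Let $\mathcal F$ be a family of finite sets of dates. A *test* of $F\in\mathcal F$ is a date $t>\max F$ such that $F\cup\{t\}\in\mathcal F$. The family is a *schedule of depth $k$* if (i) it contains $\emptyset$ and is closed under deleting the latest date of a member, (ii) no member has more than $k$ dates, and (iii) every member with fewer than $k$ dates has infinitely many tests.

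A prediction rule and a schedule determine a *scheduled riddle*, or *riddle* for short. Its possible data sequences are all of $\Gamma$. Its hypotheses are the members of the sets
$$C_j=\{h(F):F\in\mathcal F,\ |F|=j\},$$
together with a catch-all hypothesis $N$ saying that none of these is true. I allow $k=\infty$. Discarding the members with more than $j$ dates cuts any deeper riddle down to depth $j$.

> **Waiting Time:** $w(t)$ is the least $u$ such that every $F\in\mathcal F$ with $|F|<k$ and $\max F\le t$ has a test in the interval $(t,t+u]$.

This number is finite for every $t\ge0$, and cutting down a riddle does not increase it.

Steel says that a set of hypotheses shatters the next $m$ observations if it is consistent with every way they might turn out. His dimension of the set is the largest such $m$. A problem is *strongly VC ordered* by $\{D_0,\dots,D_k,N\}$ if each $D_i$ has dimension $i$ at the outset and, whenever $D_i$ is the first of these sets consistent with the data, each $D_{i+m}$ shatters the next $m$ observations and no more. These turn out to be the riddles without delay.

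**Proposition 1:** Every riddle of finite depth $k$ with $w\equiv1$ is strongly VC ordered by $\{C_0,\dots,C_k,N\}$. Conversely, suppose that a problem on $\Gamma$ is strongly VC ordered by $\{D_0,\dots,D_k,N\}$. Then there is a riddle of depth $k$ with $w\equiv1$ such that, for each $j$, the sequences allowed by $D_0\cup\dots\cup D_j$ are exactly those in $C_0\cup\dots\cup C_j$.

Walker (2022) gives a related normal form for finite trees.

A method is *reliable* if it eventually settles on the true hypothesis, whichever sequence occurs. *Ockham's razor* conjectures $h(F)$ when the set $F$ of effects observed so far belongs to $\mathcal F$, and otherwise concludes $N$. The familiar argument of Schulte, Kelly, and Steel shows that delay has no bearing on its efficiency.

**Proposition 2:** In any riddle of finite depth $k$:

(a) Ockham's razor is reliable. It makes at most $j$ mind changes on members of $C_j$, and at most $k+1$ on any sequence.

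(b) Every reliable method makes at least $j$ mind changes on some member of $C_j$, for each $j\le k$, and at least $k+1$ on some sequence.

(c) Suppose that the observed effects form a set $F\in\mathcal F$, and that a reliable method conjectures something other than $h(F)$. Then its maximum number of further mind changes exceeds that of Ockham's razor.

So $C_j$ always costs $j$ mind changes. The question is whether it also has dimension $j$.

Steel's own definition of dimension cannot survive any appreciable delay. If tests fall only on even dates, then no $C_j$ ever shatters the next two observations. The definition used in statistics is more robust. A set $S\subseteq\Gamma$ *shatters* a finite set of dates, consecutive or not, if every assignment of digits to those dates agrees with some member of $S$. Then $\mathrm{VC}(S)$ is the supremum of the sizes of the shattered sets.

This quantity, however, depends on the language. Even when $w\equiv1$, a suitable prediction rule lets each $h(\{t\})$ say anything at all after date $t$, so $\mathrm{VC}(C_1)$ can be infinite. Call a bijection $g$ of $\Gamma$ a *translation* if, for every $n$, two sequences agree through date $n$ exactly when their images do. Replacing green and blue by grue and bleen is a translation, and so is recording color switches in place of colors. Define
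$$\dim S=\min_g\mathrm{VC}(g(S)).$$
A lower bound on $\dim S$ thus holds in every such language. In any riddle, $\dim C_j\le j$, and adding the earlier sets $C_i$ to $C_j$ leaves its dimension unchanged (lemma 1). When $w\equiv1$, proposition 4(a) below gives $\dim C_j=j$. So this definition agrees with Steel's on the riddles his theorem covers.

## 3. The Threshold of Convergence

Consider a riddle of depth two in which balls are red apart from at most two blue exceptions. Divide time into consecutive rounds, and label the dates in round $b$ as $(b,0),(b,1),\dots,(b,b)$. The first blue ball may occur at the start of any round. If it occurs at $(b_0,0)$, then the second may occur at any date $(b,b_0)$ with $b\ge b_0$.

Each conjecture with fewer than two exceptions is tested once per round. Since round $b$ occurs at about time $b^2/2$, the waiting time is at most about $\sqrt{2t}$. But the date of the second blue ball reveals the date of the first. Hence, if some hypothesis makes two given balls blue, no hypothesis makes the earlier one red and the later one blue. The set $C_2$ costs two mind changes and has dimension one.

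That tree-like classes have VC dimension one is well known (Ben-David 2015). What is notable here is that $\sqrt{2t}$ is exactly the delay at which the collapse becomes possible. There is a corresponding threshold at every depth.

**Proposition 3:** Let $k\ge2$ be finite, and let $c_k=(k/(k-1))^{1/k}$.

(a) In every riddle of depth $k$ with $\limsup w(t)/t^{1/k}<c_k$, we have $\dim C_j=j$ for all $j\le k$.

(b) There is a riddle of depth $k$ with $\limsup w(t)/t^{1/k}=c_k$ in which $\dim C_j=j$ for $j<k$, but $\dim C_k=k-1$.

Together with proposition 2, part (a) extends Steel's efficiency theorem from a waiting time of one to polynomially growing waiting times. Below the threshold, choosing a hypothesis consistent with the data from the set of lowest dimension is the same thing as following Ockham's razor. Moreover, the least attainable maximum number of mind changes is the highest dimension among the $C_j$, plus one.

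Part (b) shows that both conclusions can fail at the threshold. The highest dimension plus one is now $k$, although every reliable method risks $k+1$ mind changes. And a preference for lower dimension is indifferent between $C_{k-1}$ and $C_k$, so it permits a premature conjecture that proposition 2(c) condemns. One could break the tie by counting effects, or by recomputing the dimension of what survives of each $C_j$ after every observation. But the dimensions of the original sets would no longer be what explains the choice.

## 4. Generalizing the Result

Beyond the threshold, the connection weakens gradually, and at a rate that can be stated exactly.

**Proposition 4:**

(a) Let $0<\alpha\le1$. In every riddle with $w(t)=O(t^{1-\alpha})$, each $C_j$ has $\dim C_j\ge\lceil\alpha j\rceil$. If $w(t)=o(t^{1-\alpha})$, then $\dim C_j>\alpha j$ for $j\ge1$.

(b) For every rational $\alpha$ with $0<\alpha<1$, there is a riddle of infinite depth with $w(t)=O(t^{1-\alpha})$ in which $\dim C_j=\lceil\alpha j\rceil$ for every $j$.

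The single bound on waiting time in (b) covers every conjecture, however many effects it postulates. Taking $\alpha=d/k$ gives the following.

**Corollary:** Let $1\le d<k$ be integers. A riddle of depth $k$ with $\dim C_k\le d$ can have waiting time $O(t^{1-d/k})$, and cannot have waiting time $o(t^{1-d/k})$.

The idea behind (b) is that a date near $t$ carries about $\log t$ bits of information. A fraction $\alpha$ of them specify its round, and nature must be left free to choose that. The remaining bits specify its position within the round, and the designer of the riddle may fill these with check digits for the dates of earlier effects. With suitable check digits, a sufficiently dense selection of effects determines an earlier one, and this prevents shattering.

Proposition 4 has a direct statistical meaning. Suppose that $n$ dates are sampled independently from an unknown distribution and labeled by an unknown member of a set with VC dimension $d$, where $n\ge d\ge2$. The best worst-case probability of mislabeling a further sampled date is then $d/n$, up to absolute constant factors (Haussler, Littlestone, and Warmuth 1994). In the riddle of part (b), suitably expressed, a set that costs $j$ mind changes therefore has the statistical price of only $\lceil\alpha j\rceil$ dimensions. By part (a), no riddle that is tested so often has a smaller dimension in any translation.

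## 5. Language Invariance

Translations leave the unit of observation fixed. Steel also considers codings that merge several observations into one symbol, possibly discarding information. He proposes choosing a coding whose strong VC ordering has as many sets as possible, and he conjectures that such orderings track effects. Sterkenburg (2026) remarks that merging observations changes the statistical problem, because it shrinks the sample. The present examples show how much shrinkage would be needed.

Say that a coding, in any alphabet, has *yield* $f$ if the first $n$ observations determine the first $f(n)$ coded symbols.

**Proposition 5:** Cut down the riddle constructed for proposition 4(b) to a finite depth $k\ge1$. Suppose that a coding with yield $f$ makes it strongly VC ordered by $\{D_0,\dots,D_l,N\}$, where the $D_i$ allow only codes of sequences in $C_0\cup\dots\cup C_k$. Then $f(n)^l=O(n^{\alpha k})$.

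In all of Steel's examples the units have bounded length, so the yield is linear. For such codings $l\le\alpha k<k$, and no strong VC ordering has a separate set for each number of effects. To obtain one, a coding must reduce $n$ observations to $O(n^\alpha)$ symbols. This does not refute the conjecture if arbitrary codings are admitted, but it does show that the conjecture requires units of unbounded length.

## 6. Conclusion

Popper (1959) measured testability by how few observations could refute a theory. In scheduled riddles, the agreement between formal and statistical learning theory depends also on how long one must wait for those observations. Agreement through $k$ mind changes is guaranteed by waiting times below a fixed fraction of $(kt/(k-1))^{1/k}$, and it can fail at that rate. For waiting times of order $t^{1-\alpha}$, with $\alpha$ rational, the dimension that $k$ mind changes guarantee is exactly $\lceil\alpha k\rceil$. I have not determined the best constant factor in the corollary when $d<k-1$, or whether proposition 4(b) holds for irrational $\alpha$.

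## Appendix

I use one published result.

**Sauer-Shelah lemma:** If $\mathrm{VC}(S)\le d$ and $X$ is a finite set of dates, then the members of $S$ have at most $\sum_{i\le d}\binom{|X|}{i}$ distinct restrictions to $X$.

**Proof of proposition 1:** If $w\equiv1$, then $\mathcal F$ contains every set of at most $k$ dates. So a finite string is consistent with $C_j$ exactly when it has at most $j$ effects. After $i$ effects, therefore, $C_{i+m}$ shatters the next $m$ observations and no more.

For the converse, let the *level* of a string be the least $i$ such that $D_i$ is consistent with it, or $k+1$ if there is none. The empty string has level 0. If $e$ has level $i\le k$, then $D_i$ is consistent with exactly one of the two next digits. Let $p(e)$ be that digit, and define $p$ arbitrarily on other strings. Appending $p(e)$ preserves the level. Appending the other digit raises it by exactly one, because either $i=k$ or $D_{i+1}$ shatters the next observation. Thus the level of a string is its number of effects, capped at $k+1$.

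It follows that every sequence allowed by $D_i$ has at most $i$ effects. Now let $x$ have exactly $i\le k$ effects, and let $e$ be an initial segment containing them all. Then $D_i$ allows some sequence extending $e$. That sequence has no further effects, so it is $x$. The schedule of all sets of at most $k$ dates therefore gives the required riddle. •

**Proof of proposition 2:** Ockham's razor changes its mind only at effects. Once the set of observed effects has left $\mathcal F$, it never returns, by (i). It leaves $\mathcal F$ exactly when $N$ is true, and it does so no later than effect $k+1$. This proves (a). It also shows that after $i\le k$ effects the razor makes at most $k-i+1$ further mind changes.

Let $M$ be reliable, and let the observed effects form $F\in\mathcal F$, with $|F|=i$. Continue the data along $h(F)$ until $M$ conjectures $h(F)$. Then produce an effect at a later test of $F$, and repeat. Once $M$ has conjectured the resulting member of $C_k$, produce one more effect and wait for $N$. This forces $k-i+1$ mind changes after the conjecture $h(F)$, and one more if $M$ began with a different conjecture. That proves (c). Starting from $F=\emptyset$, and either stopping at $C_j$ or continuing to $N$, proves (b). •

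**Lemma 1:** The translations of a riddle are exactly the riddles with the same schedule. Moreover, $\dim(C_0\cup\dots\cup C_j)=\dim C_j\le j$.

**Proof:** A translation $g$ acts on finite strings, and it maps the two one-digit extensions of $e$ onto those of $g(e)$. Let $p'$ expect, after $g(e)$, the image of the extension that $p$ expects after $e$. Then $g(x)$ has the same effects under $p'$ as $x$ has under $p$. Conversely, for any $p$ and $p'$, the map that preserves sets of effects is a translation, because two sequences agree through a date exactly when their effects do.

For the rule that always expects 0, the members of $C_j$ have only $j$ 1s, so $\dim C_j\le j$. Finally, tests occur arbitrarily late. So a member of $C_i$ with $i<j$ agrees with some member of $C_j$ through any given date, whatever the rule. Hence $C_j$ and $C_0\cup\dots\cup C_j$ shatter the same sets of dates. •

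**Lemma 2:** If $\dim C_j\le d$, then a finite set $X$ of dates includes at most $\sum_{i\le d}\binom{|X|}{i}$ members of $\mathcal F$ of size $j$.

**Proof:** By lemma 1, choose a rule for which $\mathrm{VC}(C_j)\le d$. If $F$ and $F'$ are distinct subsets of $X$, then $h(F)$ and $h(F')$ differ at the earliest date belonging to just one of them. That date is in $X$. Now apply the Sauer-Shelah lemma. •

**Lemma 3:** Suppose that $0<\alpha\le1$ and that $w(t)\le ct^{1-\alpha}$ for all large $t$. Put $\varphi(t)=t^\alpha/(c\alpha)$, and let $J_i$ be the set of dates with $i<\varphi(t)\le i+1$. For all sufficiently large integers $i$, every $F\in\mathcal F$ with $|F|<k$ and $\varphi(\max F)\le i$ has a test in $J_i$.

**Proof:** Let $s$ be the last date with $\varphi(s)\le i$. For large $i$ the bound on $w$ applies at $s$, so $F$ has a test $s'$ with $s<s'\le s+cs^{1-\alpha}$. By the choice of $s$ and the concavity of $\varphi$,
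$$i<\varphi(s')\le\varphi(s)+\frac{s^{\alpha-1}}{c}(s'-s)\le i+1.\quad\bullet$$

**Definition:** Call these sets $J_i$, for sufficiently large $i$, *periods*. An interval $(n,n']$ includes $\varphi(n')-\varphi(n)+O(1)$ periods. By lemma 3, a member of $\mathcal F$ can be extended by one date from each of any chosen later periods, as long as the depth is not exceeded.

**Proof of proposition 4(a):** Let $j\ge1$ and $d=\dim C_j$, and choose $c$ as in lemma 3. Each choice of $j$ periods within $[1,n]$ yields a different member of $\mathcal F$ of size $j$. By lemma 2,
$$\frac{n^{\alpha j}}{(c\alpha)^j\,j!}\le(1+o(1))\frac{n^d}{d!}.$$
Hence $d\ge\alpha j$. If $d=\alpha j$, then $(c\alpha)^j\ge d!/j!$. That is impossible when $w(t)=o(t^{1-\alpha})$, since $c$ can then be taken arbitrarily small. •

**Proof of proposition 3(a):** Put $d=k-1$ and $\alpha=d/k$. For $j<k$, proposition 4(a) and lemma 1 give $\dim C_j=j$, because $\lceil\alpha j\rceil=j$. It remains to show that if $w(t)\le ct^{1/k}$ for all large $t$ and $\dim C_k\le d$, then $c\ge c_k$.

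Fix $\varepsilon>0$, let $n$ tend to infinity, and let $W$ be the set of dates in $(n,(1+\varepsilon)n]$. Form $A$ by choosing one test of $\emptyset$ from each period within $[1,n]$. Then $|A|=\varphi(n)+O(1)=o(n)$, so $X=A\cup W$ has $(\varepsilon+o(1))n$ dates.

The set $W$ includes $((1+\varepsilon)^\alpha-1)\varphi(n)+O(1)$ periods. Each choice of a date in $A$ and of $d$ periods within $W$ yields a different member of $\mathcal F$ of size $k$ included in $X$. By lemma 2,
$$\frac{\varphi(n)^k\big((1+\varepsilon)^\alpha-1\big)^d}{d!}\le(1+o(1))\frac{(\varepsilon n)^d}{d!}.$$
Since $\varphi(n)^k=n^d/(c\alpha)^k$, it follows that
$$\left(\frac{(1+\varepsilon)^\alpha-1}{\varepsilon}\right)^d\le(c\alpha)^k.$$
Letting $\varepsilon$ tend to 0 gives $\alpha^d\le(c\alpha)^k$. That is, $c^k\ge1/\alpha=k/(k-1)$. •

**Proof of proposition 3(b):** Again put $d=k-1$. List the $d$-tuples of positive integers without repetition as $z(1),z(2),\dots$, in order of nondecreasing largest entry. Every entry $z_i(b)$ is then at most $B_b=\lceil b^{1/d}\rceil$. Divide time into consecutive rounds, where round $b$ consists of the dates $(b,0),(b,1),\dots,(b,B_b)$ in that order. Let $\mathcal F$ consist of all initial parts of strictly increasing lists of dates of the form
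$$(b_0,0),\ (b_1,z_1(b_0)),\ \dots,\ (b_d,z_d(b_0)).$$
Several of these dates may fall in the same round.

The tests of $\emptyset$ are the dates $(b,0)$. If $F$ begins with $(b_0,0)$ and has $i\le d$ dates, then its tests are the dates $(b,z_i(b_0))$ with $b\ge b_0$ that follow $\max F$. So $\mathcal F$ is a schedule of depth $k$.

Suppose that $|F|<k$, that $t\ge\max F$ lies in round $b$, and that $v$ is the second coordinate of the tests of $F$. The next test is $(b,v)$ if that date follows $t$, and otherwise it is $(b+1,v)$. These two dates are $B_b+1$ apart, so $w(t)\le B_b+1$. Summing the lengths of the rounds gives $t=(1+o(1))(d/k)b^{k/d}$. Hence
$$w(t)\le(1+o(1))(kt/d)^{1/k}=(c_k+o(1))t^{1/k}.$$

Use the rule that always expects 0, and suppose that $C_k$ shatters a set $F$ of $k$ dates. Some hypothesis assigns 1 to all of them, so $F\in\mathcal F$. Let its first date be $(b_0,0)$. Some $F'\in\mathcal F$ must contain the other $d$ dates of $F$ and omit $(b_0,0)$. Those $d$ dates have positive second coordinates, so $F'$ consists of some $(b_0',0)$ followed by exactly those dates. Then $z(b_0')=z(b_0)$, and so $b_0'=b_0$, which is a contradiction.

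Thus $\dim C_k\le k-1$. Proposition 4(a) and lemma 1 now give the stated dimensions. Finally, part (a) shows that the limit superior cannot be less than $c_k$. •

The next lemma is a form of the erasure-correcting property of convolutional codes with maximum distance profile (Hutchinson, Rosenthal, and Smarandache 2005), which are related to Schulman's (1996) tree codes. The argument by generic coefficients is standard, and I include it for completeness.

**Lemma 4:** Let $\alpha=a/m$, where $1\le a<m$ are integers. There are a field $K$ of prime order $q$ and linear maps $L_i:(K^a)^i\to K^{m-a}$, for $1\le i\le m$, with the following property. Let $I\subseteq\{1,\dots,m\}$ be nonempty, with $|I|\ge\alpha\max I$. If $z_1,\dots,z_{\max I}\in K^a$ satisfy
$$z_i=0\quad\text{and}\quad L_i(z_1,\dots,z_i)=0\qquad\text{for all }i\in I,$$
then $z_i=0$ for all $i\le\min I$.

**Proof:** Replace $I$ by its shortest nonempty initial part that satisfies the inequality. This leaves $\min I$ unchanged. Put $\tau=\max I$. For $0\le j<\tau$, minimality gives $|I\cap[1,j]|\le\alpha j$, and hence $|I\cap(j,\tau]|\ge\alpha(\tau-j)$. Equivalently,
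$$(m-a)\,|I\cap(j,\tau]|\ \ge\ a\,|(j,\tau]\setminus I|.\tag{1}$$

Regard the coefficients of the $L_i$ as independent indeterminates. After setting $z_i=0$ for $i\in I$, we have $a$ scalar unknowns at each index in $[1,\tau]\setminus I$, and $m-a$ scalar equations at each index in $I$. List the unknowns in order of decreasing index, and do the same for the equations. By (1), for each unknown there is an equation with the same number in its list, and the index of that equation is at least the index of the unknown.

These equations form a square system. Its diagonal entries are indeterminates, and all its nonzero entries are distinct indeterminates. Its determinant is therefore a nonzero polynomial with integer coefficients. (If there are no unknowns, nothing needs proving.)

There are only finitely many sets $I$. Choose integer values of the coefficients that make all these determinants nonzero, and then a prime $q$ that divides none of them. Modulo $q$, each system has only the zero solution. •

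**Proof of proposition 4(b):** Write $\alpha=a/m$, take $q$ and the $L_i$ from lemma 4, and put $P=m^2$.

*The schedule.* Identify the digits in base $q^a$ with $K^a$, and the digits in base $q^{m-a}$ with $K^{m-a}$, matching zero with zero in both cases. If the positive integer $b$ has $D$ digits in base $q^a$, put $R(b)=q^{(m-a)D}$. Then $R$ is nondecreasing, and
$$b^{1/\alpha-1}\le R(b)\le q^{m-a}\,b^{1/\alpha-1}.\tag{2}$$
For $b_1<\dots<b_i$ with $i\le m$, define a check number $\chi(b_1,\dots,b_i)$ as follows. Each of its digits in base $q^{m-a}$ is obtained by applying $L_i$ to the corresponding digits of $b_1,\dots,b_i$ in base $q^a$, counting from the units digit. By linearity, $0\le\chi(b_1,\dots,b_i)<R(b_i)$.

Divide time into consecutive rounds. Round $b$ has $P\,R(b)$ dates, labeled $(b,v,g)$, where $0\le v<R(b)$ and $g$ is a residue modulo $P$. The *position* of a date in a finite set is its rank in increasing order. Call position $rm+i$, where $r\ge0$ and $1\le i\le m$, *place $i$ of block $r$*. For each finite sequence of rounds $b_1<\dots<b_j$, including the empty one, let $\mathcal F$ contain the set whose date at position $\ell=rm+i$ is
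$$\big(b_\ell,\ \chi(b_{rm+1},\dots,b_{rm+i}),\ \ell\bmod P\big).$$

*Waiting time.* Every member has a test in every round after that of its last date. So $\mathcal F$ is a schedule of infinite depth, and $w(t)\le2P\,R(b+1)$ when $t$ lies in round $b$. Summing the lower bound in (2) over the earlier rounds gives $b=O(t^\alpha)$. The upper bound in (2) then gives $w(t)=O(t^{1-\alpha})$.

*Recovery.* The schedule has the following property.

> (∗) Suppose that two members of $\mathcal F$ have the same dates at a nonempty set $I$ of places of block $r$, where $|I|\ge\alpha\max I$. Then they have the same dates at all places of that block up to $\min I$.

Indeed, their round numbers and check numbers agree at the places in $I$. Apply lemma 4 to the differences, in $K^a$, of corresponding digits of their round numbers. It shows that the round numbers agree at all places up to $\min I$. These round numbers, together with $r$, determine the dates at those places.

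*Dimension.* Use the rule that always expects 0, and suppose that $C_j$ shatters the dates $x_1<\dots<x_n$. For $1\le s\le n$, an *$s$-pattern* is a subset $Y$ of $\{x_1,\dots,x_s\}$ that contains $x_s$. A member $F$ of $\mathcal F$ *realizes* $Y$ if $F\cap\{x_1,\dots,x_s\}=Y$. The *cost* of $Y$ is the least position that $x_s$ occupies in any member realizing $Y$. By shattering, every pattern has a cost, which is at most $j$.

Let $\lambda_s$ be the greatest cost of an $s$-pattern, and put $\lambda_0=0$. Adding $x_{s+1}$ to an $s$-pattern increases its cost, so
$$0=\lambda_0<\lambda_1<\dots<\lambda_n\le j.$$
The third coordinate of $x_s$ ensures that its position in any member of $\mathcal F$ containing it is congruent to $\lambda_s$ modulo $P$.

I claim that $\alpha\lambda_s>s-1$ for $0\le s\le n$. This holds for $s=0$. Suppose that it first fails at $s$, so that $\alpha\lambda_s\le s-1$. Write $\lambda_s=rm+\tau$ with $1\le\tau\le m$, and let $u$ be the least index with $\lambda_u>rm$. Then $1\le u\le s$. The claim holds at $u-1$, so
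$$u-2<\alpha\lambda_{u-1}\le ra.$$
Since $ra$ is an integer, $u-1\le ra$. Consequently,
$$s-u\ \ge\ \alpha\lambda_s-ra\ =\ \alpha\tau\ >\ 0.\tag{3}$$
The positions $\lambda_u,\dots,\lambda_s$ are distinct and all lie in block $r$, so $s-u+1\le m$. Hence
$$\lambda_s-\lambda_{u-1}<\frac{(s-1)-(u-2)}{\alpha}\le\frac m\alpha\le P.\tag{4}$$

Let $Y$ be a $(u-1)$-pattern of cost $\lambda_{u-1}$, or let $Y=\emptyset$ if $u=1$. By (3), both
$$Y\cup\{x_u,x_{u+1},\dots,x_s\}\qquad\text{and}\qquad Y\cup\{x_{u+1},\dots,x_s\}$$
are $s$-patterns. So they are realized by members $F$ and $F'$, respectively, in each of which $x_s$ has position at most $\lambda_s$. If $u>1$, then both members realize $Y$, so in each of them $x_{u-1}$ has position at least $\lambda_{u-1}$.

Thus, whenever $x_i$ with $u\le i\le s$ belongs to $F$ or to $F'$, its position there lies in $(\lambda_{u-1},\lambda_s]$. By (4), the only number in that interval congruent to $\lambda_i$ modulo $P$ is $\lambda_i$ itself. So the position is exactly $\lambda_i$.

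It follows that $F$ and $F'$ have the same dates at the places $I=\{\lambda_i-rm:u<i\le s\}$ of block $r$. Here $\max I=\tau$, and $|I|\ge\alpha\tau$ by (3). By (∗), they also have the same date at position $\lambda_u$. That date is $x_u$, which $F'$ omits. This contradiction proves the claim.

In particular, $n-1<\alpha\lambda_n\le\alpha j$, so $n\le\lceil\alpha j\rceil$. Hence $\dim C_j\le\lceil\alpha j\rceil$, and proposition 4(a) gives equality. •

**Proof of proposition 5:** Only $O(n^\alpha)$ rounds meet $[1,n]$, and a member of $\mathcal F$ is determined by its rounds. So the sequences in $C_0\cup\dots\cup C_k$ have $O(n^{\alpha k})$ initial segments of length $n$. Their codes have at most as many initial segments of length $f(n)$.

Define the levels of coded strings as in the proof of proposition 1. The empty string has level 0, and each string of level $i\le l$ has a one-symbol extension of level $i$. If $i<l$, it also has one of level $i+1$, because $D_{i+1}$ shatters the next symbol and $D_i$ does not. Choosing the $l$ steps at which the level rises therefore produces $\binom{f(n)}{l}$ distinct strings of length $f(n)$ consistent with $D_l$. Hence $\binom{f(n)}{l}=O(n^{\alpha k})$, and the result follows. •
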